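\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\otil}{\widetilde O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Est}{\textnormal{\textsc{Estimate}}}

\title{Polylogarithmic Convergence for $\ell_\infty$ and $\ell_1$ Regression\\
on Chebyshev Systems via Randomized Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

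\begin{document}
\maketitle

\begin{abstract}
Lawson introduced iteratively reweighted least squares (IRLS) in 1961 to compute best uniform
approximations from a Chebyshev system. Ene and Vladu proved that a version of IRLS approximates
any $\ell_\infty$ or $\ell_1$ regression problem with $m$ terms using about $m^{1/3}$ least squares
solves, and suggested that this polynomial factor depends on the structure of the input.

We remove the polynomial factor for the problems that IRLS was invented to solve. We give a
randomized reweighting method which, in exact arithmetic, finds a $(1+\eps)$-approximate
$\ell_\infty$ or $\ell_1$ solution using $\eps^{-2}\log^{O(1)}(m/\eps)$ weighted least squares solves,
with right-hand sides of its own choice. This holds for every real Chebyshev system, and for
polynomials on arbitrary distinct nodes in the complex plane. The bound does not depend on the
degree, the nodes, the weight function or the conditioning.

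The main ingredient is a localization theorem: in these spaces, the entrywise absolute value of
every weighted orthogonal projection has polylogarithmic norm. As a further consequence, every
$n$-dimensional Haar subspace of $C[0,1]$ has a least squares projection with Lebesgue constant
$O(\log^{3/2}n)$. For polynomials on any compact planar set we obtain the optimal order $O(\log n)$.
\end{abstract}

\section{Introduction}

Let $A$ be a real or complex $n\times m$ matrix and let $p\in\{1,\infty\}$. We consider the two
standard forms of regression,
\begin{equation}\label{eq:problems}
\min_{x:\,Ax=b}\|x\|_p \qquad\text{and}\qquad \min_{c}\|f-A^*c\|_p ,
\end{equation}
where $b$ lies in the range of $A$. IRLS methods reduce these problems to weighted least squares.
Their cost is measured in \emph{solves}: a solve is one linear system with matrix $ADA^*$, for a
positive diagonal $D$, together with $O(1)$ multiplications by $A$ and $A^*$.

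The method began in approximation theory. In Lawson's thesis~\cite{Law61}, the rows of $A$ are
functions such as $1,t,\dots,t^{n-1}$ sampled at $m$ nodes, and the goal is a best uniform
approximation to $f$. His iteration remains in use, notably for complex
approximation~\cite{NT20}. Its classical convergence rate~\cite{Cli72}, like that of the Remez
algorithm~\cite{Che66}, depends on the instance.

Bounds that hold for all instances came from work on maximum flow~\cite{CKM11,CMMP13}. Ene and
Vladu~\cite{EV19} gave a simple IRLS rule that needs $\otil(m^{1/3}\eps^{-2/3}+\eps^{-2})$
solves.\footnote{The notation $\otil$ hides factors polylogarithmic in $m/\eps$.} For $\ell_\infty$
fitting this was improved to $\otil(m^{1/3}\eps^{-2/3})$~\cite{CJJ20} and then to
$\otil(n^{1/3}\eps^{-2/3})$~\cite{JLS22}. Interior point methods reach high accuracy in
$\otil(\sqrt n)$ solves~\cite{LS19}. To our knowledge, no better worst-case count was known
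even for polynomial approximation on an interval at constant accuracy.

Ene and Vladu close their paper by suggesting, on the basis of experiments, that the polynomial
factor is a matter of input structure. We identify a structural parameter that bounds the number
of solves, and we prove that it is polylogarithmic throughout the classical setting of Chebyshev
approximation.

\subsection{Main Theorem}

Write $U=\operatorname{range}(A^*)$, and assume $m\ge2$. We treat two classes of spaces.

\begin{defn}\label{def:classes}
A subspace $U\subseteq\R^m$ is a \emph{Chebyshev space} if, after changing the signs of some
coordinates, it has a basis matrix whose maximal minors are all nonnegative.

A subspace $U\subseteq\C^m$ has \emph{displacement rank} at most $k$ if
$\dim(U+ZU)\le\dim U+k$ for some diagonal matrix $Z$ with distinct entries $z_1,\dots,z_m\in\C$.
For a real subspace we apply this definition to its complexification.
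\end{defn}

The first class contains the spaces given by $A_{je}=\omega_eu_j(t_e)$, for any real weights
$\omega_e\neq0$ and nodes $t_1<\dots<t_m$, whenever $u_1,\dots,u_n$ is a weak Chebyshev system. This
means that the $u_j$ are linearly independent and $\det[u_j(s_i)]\ge0$ for all $s_1<\dots<s_n$.
(Lemma~\ref{lem:minor} covers the case where sampling lowers the rank.) Every Haar space on an
interval has such a basis; a Haar space is an $n$-dimensional space of continuous functions whose
nonzero members have at most $n-1$ zeros. Examples of weak Chebyshev systems are polynomials,
exponentials with prescribed real exponents, translates of a Gaussian, and splines of any degree
with any knots~\cite{Kar68}.

The second class contains weighted polynomials on any distinct complex nodes, with $k=1$, and
hence rational functions with prescribed poles. Fourier measurements from $k$ bands of consecutive
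frequencies have displacement rank at most $k$.

\begin{theorem}\label{thm:main}
Let $p\in\{1,\infty\}$ and $0<\eps\le1/2$. In each case below there is a randomized algorithm which,
in exact arithmetic and with probability at least $1-1/m$, solves either problem in
\eqref{eq:problems} to within a factor $1+\eps$.
\begin{enumerate}
\item If $U$ is a Chebyshev space, it uses $O(\eps^{-2}\log^{11}(m/\eps))$ solves, involving
$O(\log^5m)$ different matrices $D$.
\item If $U$ has displacement rank at most a given $k\ge1$, it uses
$O(k^2\eps^{-2}\log^{9}(m/\eps))$ solves, involving $O(k\log^4m)$ different matrices $D$.
\end{enumerate}
The matrices $D$ do not depend on $\eps$, $b$ or $f$. The remaining work is $O(m)$ operations per solve.
\end{theorem}

We count comparisons, elementary functions and random samples as single operations. To state
the two halves of the proof, let $\Pi_U$ be the orthogonal projection onto $U$, and let $|C|$ be the
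entrywise absolute value of a matrix $C$. The \emph{localization constant} of $U$ is
\[
\alpha(U)=\sup_D\big\|\,|\Pi_{DU}|\,\big\|_{2\to2},
\]
where $D$ ranges over positive diagonal matrices. The Frobenius norm gives
$\alpha(U)\le\sqrt{\dim U}$ for every $U$.

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item Every Chebyshev space $U\subseteq\R^m$ satisfies $\alpha(U)\le1+5(\ln m)^{3/2}$.
\item Every space $U$ of dimension $d\ge1$ and displacement rank at most $k$ satisfies
$\alpha(U)\le10+240\sqrt k\,\ln d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
For any matrix $A$ and any given number $a\ge1+\alpha(U)$, the guarantees of
Theorem~\ref{thm:main} can be achieved with $O(a^4\eps^{-2}\log^5(m/\eps))$ solves, involving
$O(a^2\log^2m)$ different matrices $D$.
\end{theorem}

Theorem~\ref{thm:main} follows by substituting Theorem~\ref{thm:local} into
Theorem~\ref{thm:general}. Section~\ref{sec:consequences} derives two consequences.

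\begin{corollary}\label{cor:time}
Given $m$ distinct nodes, all real or all on the unit circle, a $(1+\eps)$-approximate best weighted
$\ell_\infty$ or $\ell_1$ polynomial fit of any prescribed degree below $m$ can be found, with
probability at least $1-1/m$, in $\otil(m/\eps^2)$ operations in exact arithmetic.
\end{corollary}

\begin{corollary}\label{cor:lebesgue}
Let $n\ge2$. For each space below there are finitely many nodes and positive weights whose
least squares projection onto the space has the stated operator norm in the uniform norm.
\begin{enumerate}
\item Any $n$-dimensional real Haar subspace of $C[0,1]$: norm $O(\log^{3/2}n)$.
\item The polynomials of degree less than $n$, multiplied by any continuous weight function, on
any nonempty compact subset of $\C$: norm $O(\log n)$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

The general bound for projections onto $n$-dimensional spaces is $\sqrt n$~\cite{KS71}. For
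polynomials on an interval every projection has norm $\Omega(\log n)$~\cite{Che66}. So the second
bound is optimal in the worst case, and the first is within a factor $O(\sqrt{\log n})$ of optimal.

\paragraph{Scope.} Our update is not Lawson's, and we prove nothing about his original rule.
Unlike the methods of~\cite{Law61,EV19}, ours varies the right-hand side of the linear systems. The
dependence on $\eps$ is polynomial, so interior point methods remain faster at high accuracy. We have
not optimized the logarithms, and we make no claim about bit complexity.

\subsection{Relation to Previous IRLS Methods and Electrical Routing}

The rules of Lawson and of Ene and Vladu increase the weight of a coordinate when the current
solution is large there. Our rule increases it when the current solution \emph{operator} could make that
coordinate large on some bounded input.

This viewpoint comes from graph algorithms. Schild, Rao and Srivastava~\cite{SRS18} discovered
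localization for electrical flows: in our notation, $\alpha=O(\log^2m)$ for incidence matrices.
Theorem~\ref{thm:general} therefore applies to those matrices too. Goranci, Henzinger, R\"acke,
Sachdeva and Sricharan~\cite{GHR24} combined localization with multiplicative weights and Cauchy
sketches, and obtained an oblivious routing as an average of $O(\sqrt m)$ electrical routings.
Algorithm~\ref{alg:reweight} starts from their scheme, and adds a correction step that removes the
factor $\sqrt m$. The preprint~\cite{Single26} shows that a single electrical routing suffices on graphs,
and Corollary~\ref{cor:lebesgue} is the analogous statement for our spaces. Turning a routing into a
$(1+\eps)$-approximation is due to Sherman~\cite{She13,She17} and to Kelner, Lee, Orecchia and
Sidford~\cite{KLOS14}.

The proof in~\cite{SRS18} rests on random walks, which are not available for Chebyshev systems.
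We use instead the Temperley--Lieb expansion of products of minors~\cite{RS05,Lam15}, together with
the relation between loops and height fluctuations that is standard for double
dimers~\cite{Ken14}. For complex nodes we use random ring separators, as in constructions of
semi-separated pair decompositions~\cite{AH12}.

\section{Preliminaries}

\subsection{Basic Notation}

\paragraph{Vectors.} The field $\F$ is $\R$ or $\C$. Scalar operations and inequalities on vectors
are coordinatewise. We write $\one$ for the all-ones vector and $D(r)$ for the diagonal matrix with
diagonal $r$.

\paragraph{Matrices.} $C_{ST}$ is the submatrix with rows $S$ and columns $T$, and $\|C\|_F$ is the
Frobenius norm. The \emph{loads} of $C$ are the entries of $|C|\one$. The largest load equals
$\|C\|_{\infty\to\infty}=\|C^*\|_{1\to1}$.

\paragraph{Problems.} Both problems in \eqref{eq:problems} minimize $\|x\|_p$ over a translate of a
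subspace $L$, namely $L=U^\perp$ or $L=U$. We call the points of this translate feasible and denote
the minimum by $\OPT$.

\subsection{Proof Technique}

Localization says that a weighted least squares operator has small loads on average, where the
average is taken with its own weights. Multiplicative weights can turn such average bounds into a
uniform bound. However, the number of rounds is proportional to the largest load encountered, which
may be about $\sqrt m$.

We avoid this cost by improving an existing linear solver $R$, with loads at most $K$, by a factor of
two at a time. We keep the least squares solution on the coordinates with small load and pass the
rest to $R$. The resulting solver has average load well below $K$. Its largest load exceeds $K$ by only
a factor $O(a^2)$, so $O(a^2\log m)$ rounds suffice to halve $K$. The average of the new solvers
calls $R$ just once, so the costs of successive phases add up rather than multiply.

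To prove localization, we split the coordinates into two balanced parts that interact weakly, and
recurse. For an orthogonal projection $\Pi$, the quantity $\|\Pi_{I,I^c}\|_F^2$ is the variance of
$|B\cap I|$, where $B$ is a random basis drawn with probability proportional to its squared minor.
In a Chebyshev space, two independent random bases can be coupled with a family of disjoint loops in
the plane. Planarity forces some balanced interval to meet every loop an even number of times. For a
fixed interval, the probability of this event is exponentially small in the variance. There are at
most $m^2$ intervals, so one of them has variance at most $\ln m$.

\subsection{Routings and Their Loads}

A \emph{routing} for $L$ is a linear map $R:\F^m\to\F^m$ that vanishes on $L$ and satisfies
$Rz-z\in L$ for all $z$. It sends all feasible points to the same feasible point $x_0$, so
\begin{equation}\label{eq:crude}
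\OPT\le\|x_0\|_p\le\|R\|_{p\to p}\,\OPT .
\end{equation}
For $r>0$, weighted least squares gives the routing
\[
P_rz=\arg\min_{x\in z+L}\langle r,|x|^2\rangle .
\]
With $D=D(r)$, this operator is $D^{-1}A^*(AD^{-1}A^*)^+A$ when $L=U^\perp$, and
$\Id-A^*(ADA^*)^+AD$ when $L=U$. In both cases $P_r^*=DP_rD^{-1}$. So applying $P_r$ or $P_r^*$
takes one solve.

From now on $a\ge1+\alpha(U)$. We may assume $a\le1+\sqrt m$.

\begin{lemma}\label{lem:meanload}
For $L\in\{U,U^\perp\}$ and $r>0$, the loads $\ell=|P_r|\one$ satisfy
$\langle r,\ell^2\rangle\le a^2\|r\|_1$.
\end{lemma}
\begin{proof}
We have $P_r=D^{-1/2}\Pi D^{1/2}$, where $\Pi$ is $\Pi_{D^{-1/2}U}$ or $\Id-\Pi_{D^{1/2}U}$.
In either case $\||\Pi|\|_{2\to2}\le a$. Hence
$\langle r,\ell^2\rangle=\||\Pi|\sqrt r\|_2^2\le a^2\|r\|_1$.
\end{proof}

Loads can be estimated with Indyk's Cauchy sketch~\cite{Ind06}. We recall the proof in
Appendix~\ref{app:estimate}.

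\begin{lemma}\label{lem:estimate}
There is a procedure $\Est(C)$ that applies $C\in\F^{m\times m}$ to $O(\log(m/\beta))$ random
vectors and, with probability at least $1-\beta$, returns $\hat\ell$ with
$|C|\one\le\hat\ell\le2|C|\one$.
\end{lemma}

We make $O(m\log^2m)$ calls, each with fresh randomness. With $O(\log m)$ vectors per call, all of
them succeed with probability at least $1-1/m$. We assume this event throughout.

\section{The Algorithms}

\subsection{The Reweighting Algorithm}

Algorithm~\ref{alg:reweight} chooses all the weights. It stores operators through their defining
formulas and never forms them as matrices.

\begin{algorithm}[ht]
\caption{\textsc{Reweight}$(L,a)$}\label{alg:reweight}
\begin{algorithmic}[1]
\STATE $R=P_{\one}$, \ $K=\sqrt m$, \ $W=256a^2$, \ $T=\lceil96W\ln m\rceil$.
\WHILE{$K\ge24a$}
\STATE $w=\one$.
\FOR{$t=1,\dots,T$}
\STATE $\mu=w/\|w\|_1$, \ $\hat q=\Est(R^*D(\mu))$, \ $r=\mu+\hat q/(2K)$.
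\STATE $\hat\ell=\Est(P_r)$.
\STATE Let $G_t$ be $P_r$ with every row $e$ such that $\hat\ell_e>W$ set to zero.
\STATE $Q_t=G_t+R(\Id-G_t)$, \ $\hat h_t=\Est(Q_t)$.
\STATE $w=w\cdot\big(\one+\hat h_t/(6KW)\big)$.
\ENDFOR
\STATE $\bar G=\frac1T\sum_tG_t$, \ $R=\bar G+R(\Id-\bar G)$, \ $K=K/2$.
\ENDWHILE
\RETURN $R$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.} Each $G_t$ vanishes on $L$. If $R$ is a routing, then $Q_t$ vanishes on
$L$ too, and $Q_tz-z=(R-\Id)(z-G_tz)\in L$. So each $Q_t$ is a routing. The new operator $R'$ on
line~11 is their average, and is therefore a routing as well. Lemma~\ref{lem:phase} shows that
$\|R\|_{\infty\to\infty}\le K$ is maintained, so the output has norm at most $24a$.

\paragraph{Cost.} We have
\[
R'z=\bar Gz+R(z-\bar Gz),\qquad R'^*y=R^*y+\bar G^*(y-R^*y).
\]
Each formula needs $T$ solves and a single application of $R$ or $R^*$. There are at most $\log_2m$
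phases, so every operator in the algorithm, and its adjoint, can be applied with $O(a^2\log^2m)$
solves. There are $O(a^2\log^2m)$ rounds in total, each with one new weight vector and three
estimates. The whole construction therefore takes $O(a^4\log^5m)$ solves.

\subsection{The $\ell_\infty$ and $\ell_1$ Minimization Algorithms}\label{sec:minimize}

The second stage is a standard first-order method, proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
Let $K\ge1$, $0<\delta\le1$, $\|C\|_{\infty\to\infty}\le K$, $\|c\|_\infty\le K$ and $y\in\F^m$. Define
\[
\Phi(u,v)=\re\big(v^*(Cu+c)+y^*u\big)\qquad\text{on }\ \|u\|_\infty\le1,\ \|v\|_1\le1 .
\]
With $O(K^2\delta^{-2}\log m)$ applications of $C$ and $C^*$ one can find $\bar u,\bar v$ in these balls
with $\max_v\Phi(\bar u,v)\le\min_u\Phi(u,\bar v)+\delta$.
\end{lemma}

Set $K=25a$. For $p=\infty$, let $R=\textsc{Reweight}(L,a)$. For $p=1$, let
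$\tilde R=\textsc{Reweight}(L^\perp,a)$ and $R=\Id-\tilde R^*$. This is a routing for $L$. Indeed,
$\tilde R$ vanishes on $L^\perp$, so $\tilde R^*$ has range in $L$; and $\Id-\tilde R$ has range in
$L^\perp$, so its adjoint vanishes on $L$. In both cases $\|R\|_{p\to p}\le K$.

Let $x_0$ be as in \eqref{eq:crude}. Given a target $M\ge\|x_0\|_p/K$, with $M>0$, and an accuracy
$\delta$, proceed as follows.
\begin{enumerate}
\item For $p=\infty$, apply Lemma~\ref{lem:game} with $C=-R$, $c=x_0/M$, $y=0$, and set $z=M\bar u$.
\item For $p=1$, apply it with $C=R^*$, $c=0$, $y=-x_0/M$, and set $z=M\bar v$.
\item Return $x(M)=z+(x_0-Rz)$.
\end{enumerate}

\paragraph{Correctness.} The output is feasible because $z-Rz\in L$. In the first case
$\max_v\Phi(u,v)=\|x_0/M-Ru\|_\infty$, and in the second $\min_u\Phi(u,v)=-\|x_0/M-Rv\|_1$. So in
both cases $\|z\|_p\le M$, and $z$ minimizes $\|x_0-Rz\|_p$ over this ball up to an additive
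$\delta M$. If $M\ge\OPT$, the minimum is zero, since $R$ maps an optimal point to $x_0$. Therefore
\begin{equation}\label{eq:decision}
M\ge\OPT\quad\Longrightarrow\quad\|x(M)\|_p\le(1+\delta)M .
\end{equation}

\section{The Algorithm Analyses}

\subsection{Convergence Proof for Reweighting}

\begin{lemma}\label{lem:phase}
In Algorithm~\ref{alg:reweight}, $\|R\|_{\infty\to\infty}\le K$ holds initially and after every phase.
\end{lemma}
\begin{proof}
The rows of the orthogonal projection $P_{\one}$ have Euclidean norm at most $1$, so its loads are at
most $\sqrt m$. Now consider a phase that starts with $\|R\|_{\infty\to\infty}\le K$ and $K\ge24a$. Fix a
round $t$ and let $h_t=|Q_t|\one$. We bound $h_t$ in two ways.

First, all loads of $G_t$ are at most $W$. The definition of $Q_t$ gives
\begin{equation}\label{eq:width}
\|h_t\|_\infty\le W+K(1+W)\le3KW .
\end{equation}

Second, $RP_r=R$, because $P_rz-z\in L$. Hence $Q_t=G_t+R(P_r-G_t)$. Put $\ell=|P_r|\one$ and
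$q=|R|^\top\mu$. The vector $q$ lists the loads of $R^*D(\mu)$, and $\|q\|_1\le K$. It follows that
$\|r\|_1\le2$, $\mu\le r$ and $q\le2Kr$. Lemma~\ref{lem:meanload} gives
$\langle r,\ell^2\rangle\le2a^2$. Every row removed on line~7 has $\ell_e>W/2$. Therefore
\begin{align}
\langle\mu,h_t\rangle
&\le\langle\mu,\ell\rangle+\sum_{e:\,\ell_e>W/2}q_e\ell_e
\le\sqrt{\langle r,\ell^2\rangle}+\frac{4K}{W}\langle r,\ell^2\rangle\notag\\
&\le\sqrt2\,a+\frac{8Ka^2}{W}\le\frac K{16}+\frac K{32}.\label{eq:average}
\end{align}

Let $\rho=6KW$. By \eqref{eq:width} and \eqref{eq:average}, the entries of $\hat h_t/\rho$ lie in
$[0,1]$, and $\langle\mu,\hat h_t\rangle\le3K/16$. We have $e^{s/2}\le1+s\le e^s$ on $[0,1]$. So at
the end of the phase, every coordinate $j$ satisfies
\[
\exp\Big(\frac1{2\rho}\sum_t\hat h_{t,j}\Big)\le w_j\le\|w\|_1\le m\exp\Big(\frac{3KT}{16\rho}\Big).
\]
The $j$-th load of $R'=\frac1T\sum_tQ_t$ is thus at most
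\[
\frac1T\sum_t\hat h_{t,j}\le\frac{3K}8+\frac{12KW\ln m}{T}\le\frac K2 .\qedhere
\]
\end{proof}

\subsection{Preliminaries on Minors}

We turn to Theorem~\ref{thm:local}. Both classes in Definition~\ref{def:classes} are closed under
positive diagonal scaling. So it suffices to bound $N(\Pi_U)$ for every $U$ in the class, where
$N(C)=\||C|\|_{2\to2}$. The function $N$ is a norm, and in particular it is convex.

A principal submatrix of a projection need not be a projection, which is an obstacle to
recursion. We get around it with a fact familiar from the conditioning of determinantal
measures~\cite{Lyo03}. For a coordinate $e$, let $U\backslash e$ be the space obtained by erasing
coordinate $e$ from all vectors of $U$. Let $U/e$ be obtained in the same way from
$\{u\in U:u_e=0\}$. A \emph{minor of $U$ on $S$} is a space obtained by applying one of these two
operations to each coordinate outside $S$.

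\begin{lemma}\label{lem:minor}
For every $S\subseteq[m]$, the matrix $(\Pi_U)_{SS}$ is a convex combination of orthogonal
projections onto minors of $U$ on $S$. Minors of Chebyshev spaces are Chebyshev spaces. Taking
minors does not increase the displacement rank with respect to the remaining nodes.
\end{lemma}
\begin{proof}
By induction we may take $S=[m]\setminus\{e\}$. Write $\Pi=\Pi_U$, $\theta=\Pi_{ee}$ and
$g=\Pi_{S,e}$. If $\theta=0$, then $U$ vanishes at $e$ and all claims are immediate. So let $\theta>0$.

The space $U$ is the orthogonal sum of $U_0=\{u\in U:u_e=0\}$ and the line spanned by column $e$
of $\Pi$. That column has squared norm $\theta$, so $\|g\|_2^2=\theta(1-\theta)$ and
\[
\Pi_{SS}=\Pi_{U/e}+gg^*/\theta .
\]
Also, $U\backslash e$ is the orthogonal sum of $U/e$ and the span of $g$. If $\theta=1$, the two minors
coincide and $\Pi_{SS}$ projects onto them. Otherwise
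$\Pi_{U\backslash e}=\Pi_{U/e}+gg^*/(\theta(1-\theta))$, and so
\[
\Pi_{SS}=\theta\,\Pi_{U/e}+(1-\theta)\,\Pi_{U\backslash e}.
\]

Suppose that $U$ has nonnegative maximal minors $\Delta_B$. If $\theta<1$, erasing $e$ preserves the
dimension, and the maximal minors of $U\backslash e$ are among those of $U$. For $U/e$, extend a basis of
$U_0$ to a basis of $U$ and expand determinants along coordinate $e$. Up to a common nonzero factor,
the maximal minor of $U/e$ indexed by $B$ is $(-1)^{|\{j\in B:\,j<e\}|}\Delta_{B\cup\{e\}}$. Negating
the coordinates $j<e$ removes this sign. (The zero space counts as a Chebyshev space.)

Finally, let $H=U+ZU$, and let $Z'$ be $Z$ without its entry $e$. Then
$(U\backslash e)+Z'(U\backslash e)\subseteq H\backslash e$ and $(U/e)+Z'(U/e)\subseteq H/e$. Neither
operation increases the codimension of $U$ in $H$.
\end{proof}

\subsection{Localization for Chebyshev Spaces}

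A matching of points on a line is \emph{noncrossing} if its pairs can be joined by disjoint
semicircles above the line. We use the following theorem of Lam~\cite[Section~3]{Lam15}. It extends
a theorem of Rhoades and Skandera~\cite{RS05}, and relies on Postnikov's representation of these
spaces by planar networks with positive weights~\cite{Pos06}.

\begin{theorem}[Temperley--Lieb expansion]\label{thm:TL}
Let $(\Delta_B)$ be the maximal minors of a real $m\times d$ matrix of rank $d$, and suppose that
they are all nonnegative. There are numbers $c(\tau,Y)\ge0$, indexed by a noncrossing partial matching
$\tau$ of $[m]$ and a set $Y$ of unmatched points, such that for all $d$-subsets $B,B'$ of $[m]$,
\[
\Delta_B\Delta_{B'}=\sum_\tau c(\tau,B\cap B').
\]
The sum is over the noncrossing perfect matchings of $B\triangle B'$ in which every pair joins
a point of $B\setminus B'$ to a point of $B'\setminus B$.
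\end{theorem}

Call an interval $I\subseteq[m]$ \emph{balanced} if $m/5\le|I|\le4m/5$. The union of two perfect
matchings of a set splits it into even cycles. We regard a shared pair as a cycle of length two.

\begin{lemma}\label{lem:loops}
Let $m\ge3$, and let $\tau,\tau'$ be noncrossing perfect matchings of the same subset of $[m]$. Then
some balanced interval contains an even number of points from every cycle of $\tau\cup\tau'$.
\end{lemma}
\begin{proof}
Place $1,\dots,m$ on the real axis. Draw $\tau$ with semicircles above the axis and $\tau'$ with
semicircles below it. The cycles become disjoint simple closed curves, and each curve crosses the axis
exactly at the points of its cycle. The regions of the complement form a tree, with one edge for each curve.

For $0\le j\le m$, let $v_j$ be the region containing the point $j+\frac12$. Consecutive regions in
this sequence are equal or adjacent, and $v_0=v_m$. If $v_i=v_j$ with $i<j$, then the interval
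$\{i+1,\dots,j\}$ meets every cycle evenly.

Let $s=\lfloor m/3\rfloor$, so that $s\ge m/5$. Let $v$ be the median of $v_0,v_s,v_{2s}$ in the
tree. Every walk between two of these three vertices passes through $v$. So there are
\[
0\le j_1\le s\le j_2\le2s\le j_3\le m\qquad\text{with}\qquad v_{j_1}=v_{j_2}=v_{j_3}=v .
\]
The three gaps $j_2-j_1$, $j_3-j_2$ and $m-(j_3-j_1)$ sum to $m$, and each is at most
$m-s\le4m/5$. The largest is at least $m/3$. The two indices that define it bound a balanced interval.
\end{proof}

\begin{lemma}\label{lem:separator}
Let $U\subseteq\R^m$ be a Chebyshev space with $m\ge3$, and let $\Pi=\Pi_U$. Then some balanced
interval $I$ satisfies $\|\Pi_{I,I^c}\|_F^2\le\ln m$.
\end{lemma}
\begin{proof}
The claim is trivial for $U=0$, and changing signs of coordinates does not affect $|\Pi|$. So we may
assume that $U$ has an orthonormal basis matrix $V\in\R^{m\times d}$ with maximal minors
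$\Delta_B\ge0$. By the Cauchy--Binet formula, $\sum_B\Delta_B^2=1$. Draw $B$ and $B'$ independently from
the distribution $(\Delta_B^2)$.

\emph{A formula for the characteristic function.} Fix an interval $I$, and let
$\lambda_j\in[0,1]$ be the eigenvalues of $\Pi_{II}$. Let $\mathrm i=\sqrt{-1}$, and let $J$ be diagonal
with entries $\mathrm i$ on $I$ and $1$ elsewhere. Cauchy--Binet gives
\[
\E\,\mathrm i^{|B\cap I|}=\det(V^\top JV)=\det\big(\Id+(\mathrm i-1)\Pi_{II}\big)
=\prod_j(1-\lambda_j+\mathrm i\lambda_j).
\]
Since $\Pi^2=\Pi$, we have $\sum_j\lambda_j(1-\lambda_j)=\|\Pi_{I,I^c}\|_F^2$. Therefore
\begin{equation}\label{eq:char}
\big|\E\,\mathrm i^{|B\cap I|}\big|^2=\prod_j\big(1-2\lambda_j(1-\lambda_j)\big)
\le\exp\big(-2\|\Pi_{I,I^c}\|_F^2\big).
\end{equation}

\emph{The same quantity as a probability.} Apply Theorem~\ref{thm:TL} to both factors of
$\Pr[B,B']=(\Delta_B\Delta_{B'})^2$. This extends the distribution of $(B,B')$ to a distribution on
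tuples $(B,B',\tau,\tau')$. Here $\tau$ and $\tau'$ both match $B\setminus B'$ to $B'\setminus B$, and the
tuple has probability $c(\tau,Y)c(\tau',Y)$, where $Y=B\cap B'$.

Condition on $(Y,\tau,\tau')$. The pair $(B,B')$ is then determined by the signs
$\xi=\one_B-\one_{B'}$ on the matched points. The allowed signings are exactly the proper
two-colorings of the cycles of $\tau\cup\tau'$, and they all have the same probability. So each cycle
receives one of its two colorings uniformly and independently.

List the points of one cycle $\gamma$ from left to right. The restrictions of $\tau$ and $\tau'$ to
$\gamma$ are noncrossing perfect matchings of $\gamma$, so they only join positions of opposite
parity in this list. Hence the signs alternate along the list. It follows that
$\sum_{e\in\gamma\cap I}\xi_e$ is $0$ when $|\gamma\cap I|$ is even, and is a uniform sign when
$|\gamma\cap I|$ is odd. Since $\mathrm i+\mathrm i^{-1}=0$, we obtain
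\begin{equation}\label{eq:even}
\big|\E\,\mathrm i^{|B\cap I|}\big|^2=\E\,\mathrm i^{\sum_{e\in I}\xi_e}
=\Pr\big[\text{every cycle meets $I$ evenly}\big].
\end{equation}

\emph{Conclusion.} By Lemma~\ref{lem:loops}, the events in \eqref{eq:even}, over all balanced
intervals, cover the probability space. There are at most $m^2$ intervals, so one of the events has
probability at least $m^{-2}$. For that interval, \eqref{eq:char} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}, part 1]
Let $N_m$ be the supremum of $N(\Pi_U)$ over Chebyshev spaces on at most $m$ coordinates. We have
$N_2\le1$, since a $2\times2$ real projection becomes entrywise nonnegative after a sign change.
For $m\ge3$, take $I$ from Lemma~\ref{lem:separator}. Separating the diagonal and off-diagonal
blocks gives
\[
N(\Pi)\le\max\{N(\Pi_{II}),N(\Pi_{I^cI^c})\}+\|\Pi_{I,I^c}\|_F .
\]
By Lemma~\ref{lem:minor} and convexity, the maximum is at most $N_{\lfloor4m/5\rfloor}$. Hence
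$N_m\le N_{\lfloor4m/5\rfloor}+\sqrt{\ln m}$. The recursion has depth at most $\log_{5/4}m\le5\ln m$.
\end{proof}

\subsection{Localization for Small Displacement Rank}

Let $U\subseteq\C^m$ have displacement rank at most $k$ with nodes $z_e$, and let $\Pi=\Pi_U$.
Complexifying a real space does not change $\Pi$, so this covers real spaces too.

\begin{lemma}\label{lem:commutator}
Let $\varphi(z)$ be $(z-c)/\rho$ or $\rho/(z-c)$, where $c\in\C$ and $\rho>0$. If
$|\varphi(z_e)|\le1$ for all $e\in S$, then
\[
\sum_{e,f\in S}|\varphi(z_e)-\varphi(z_f)|^2\,|\Pi_{ef}|^2\le2k .
\]
\end{lemma}
\begin{proof}
The left side is convex in $\Pi_{SS}$, so by Lemma~\ref{lem:minor} we may assume $S=[m]$. Put
$X=\varphi(Z)$. Then $\dim(U+XU)=\dim(U+ZU)$; for the second form of $\varphi$, multiply by the
invertible matrix $Z-c\,\Id$. So $(\Id-\Pi)X\Pi$ has rank at most $k$ and operator norm at most $1$.

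Since $X$ is diagonal, $\|X\Pi\|_F=\|\Pi X\|_F$. Subtracting $\|\Pi X\Pi\|_F^2$ from both squares
gives $\|(\Id-\Pi)X\Pi\|_F=\|\Pi X(\Id-\Pi)\|_F$. The sum in the lemma therefore equals
\[
\|X\Pi-\Pi X\|_F^2=2\|(\Id-\Pi)X\Pi\|_F^2\le2k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}, part 2]
Fix a vector $w\ge0$. For $S\subseteq[m]$, put
\[
F(S)=\sum_{e,f\in S}w_ew_f|\Pi_{ef}|,\qquad \nu(S)=\sum_{e\in S}\Pi_{ee}.
\]
We prove by induction on $j\ge0$ that
\begin{equation}\label{eq:induction}
\nu(S)\le10\,(10/9)^j\quad\Longrightarrow\quad F(S)\le(10+24j\sqrt k)\,\|w_S\|_2^2 .
\end{equation}
Since $\nu([m])=d$, the hypothesis holds for $S=[m]$ with some $j\le10\ln d$, and the theorem follows.

The inequality $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}$ gives $F(S)\le\nu(S)\|w_S\|_2^2$. This settles
the case $\nu(S)\le10$. Otherwise, take a smallest closed disc whose nodes in $S$ have $\nu$-mass at least
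$\nu(S)/10$. Let $c$ be its center and $\rho$ its radius. We have $\rho>0$, because the nodes are
distinct and each has mass at most $1$. Choose $\theta$ uniformly in $[\rho,2\rho]$, and set
\[
S_1=\{e\in S:|z_e-c|\le\theta\},\qquad S_2=S\setminus S_1 .
\]
A disc of radius $2\rho$ is covered by nine squares of side $4\rho/3$, and hence by nine discs of
radius less than $\rho$. By minimality $\nu(S_1)\le0.9\,\nu(S)$, and by construction
$\nu(S_2)\le0.9\,\nu(S)$. It remains to bound the contribution of separated pairs.

\emph{Far pairs.} Let $S_{\rm in}$ and $S_{\rm far}$ consist of the $e\in S$ with $|z_e-c|\le2\rho$
and $|z_e-c|\ge4\rho$, respectively. The function $\varphi(z)=\rho/(z-c-3\rho)$ is bounded by $1$
on their nodes. For $e\in S_{\rm in}$ and $f\in S_{\rm far}$,
\[
|\varphi(z_e)-\varphi(z_f)|\ge\frac15\cdot\frac{|z_f-c|-2\rho}{|z_f-c|+3\rho}\ge\frac2{35}.
\]
Lemma~\ref{lem:commutator} gives $\|\Pi_{S_{\rm in},S_{\rm far}}\|_F\le17.5\sqrt k$. So these pairs,
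counted in both orders, contribute at most $17.5\sqrt k\,\|w_S\|_2^2$.

\emph{Near pairs.} Every other separated pair has both nodes within distance $4\rho$ of $c$. Take
$\varphi(z)=(z-c)/(4\rho)$. Two such nodes are separated with probability at most
$|z_e-z_f|/\rho=4|\varphi(z_e)-\varphi(z_f)|$. By Cauchy--Schwarz and Lemma~\ref{lem:commutator},
their expected contribution, in both orders, is at most $4\sqrt{2k}\,\|w_S\|_2^2$.

Hence some $\theta$ gives $F(S)\le F(S_1)+F(S_2)+24\sqrt k\,\|w_S\|_2^2$, which proves
\eqref{eq:induction}.
\end{proof}

The logarithm is necessary. For polynomials of degree less than $d$ on the $2d$-th roots of unity,
$|\Pi|$ is circulant, with entries $1/(2d\sin(\pi j/2d))\ge1/(\pi j)$ at odd offsets $j<2d$. So
$N(\Pi)\ge(\ln d)/(2\pi)$.

\section{From Approximate Decision to Approximate Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Build $R$ once, as in Section~\ref{sec:minimize}, and keep $K=25a$. Compute $x_0$ by applying $R$ to
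the unweighted least squares solution. If $x_0=0$, return it. Otherwise put $\delta=\eps/3$ and
\[
M_j=(1+\delta)^j\|x_0\|_p/K,\qquad 0\le j\le j_{\max}=\lceil\log_{1+\delta}K\rceil .
\]
By \eqref{eq:crude}, $M_0\le\OPT\le M_{j_{\max}}$. Call $j$ successful if
$\|x(M_j)\|_p\le(1+\delta)M_j$. By \eqref{eq:decision}, $j_{\max}$ is successful, and every unsuccessful
$j$ has $M_j<\OPT$.

Bisection finds a successful $j$ such that $j=0$ or $j-1$ is unsuccessful. This takes
$O(\log(K/\eps))$ trials and does not require success to be monotone in $j$. Then
$M_j\le(1+\delta)\OPT$, so $\|x(M_j)\|_p\le(1+\delta)^2\OPT\le(1+\eps)\OPT$. In the fitting problem,
one more unweighted solve recovers the coefficients from this residual.

Each trial applies $R$ or $R^*$ a total of $O(a^2\eps^{-2}\log m)$ times, and each application costs
$O(a^2\log^2m)$ solves. Including the construction of $R$, the number of solves is
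\[
O\big(a^4\log^5m+a^4\eps^{-2}\log^3m\,\log(m/\eps)\big).
\]
The trials introduce no new weights. All other work consists of coordinatewise operations, sums and
medians, which take $O(m)$ operations per solve.
\end{proof}

\section{Consequences for Approximation}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Here $A^*$ is a Vandermonde matrix with $n\le m$ columns, whose rows are scaled by nonzero weights.
So $U$ has displacement rank at most $1$. The matrix $ADA^*$ is positive definite. It is Hankel for
real nodes and Toeplitz for nodes on the unit circle. Fast multipoint evaluation and its transpose
compute the entries of this matrix, and multiply by $A$ and $A^*$, in $O(m\log^2m)$ operations. A
positive definite Hankel or Toeplitz system can be solved in $O(n\log^2n)$ operations; see~\cite{Pan01}
for these algorithms. Now apply Theorem~\ref{thm:main}.
\end{proof}

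For the second corollary we need a single weight vector with small loads. We prove only that it exists.

\begin{lemma}\label{lem:fixed}
For $L=U$ there is $r>0$ with $\|P_r\|_{\infty\to\infty}\le\sqrt2\,(1+\alpha(U))$.
\end{lemma}
\begin{proof}
For $\mu$ in the probability simplex, let $r=\mu+\one/m$ and $\ell(\mu)=|P_r|\one$. The map $\ell$ is
continuous. By Brouwer's theorem, some $\mu$ equals the Euclidean projection of $\mu+\ell(\mu)$ onto
the simplex. For this $\mu$ we have $\langle\ell(\mu),\mu'-\mu\rangle\le0$ for every $\mu'$ in the simplex.
Hence $\|\ell\|_\infty\le\langle\mu,\ell\rangle\le\sqrt{\langle r,\ell^2\rangle}$, and
Lemma~\ref{lem:meanload} applies with $\|r\|_1=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lebesgue}]
Suppose we have $m$ nodes such that every function $u$ in the space satisfies
$\|u\|_\infty\le2\max_e|u(t_e)|$. Let $U$ be the sampled space and take $r$ from Lemma~\ref{lem:fixed}.
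On the nodes, the least squares fit is $\Id-P_r$. So the fit has norm $O(1+\alpha(U))$ as an operator on
continuous functions.

For part 2, such nodes exist by compactness, and the bound in Theorem~\ref{thm:local} does not depend
on $m$. For part 1, it suffices to find such a set with $m=O(n^2)$.

Take an Auerbach basis $u_1,\dots,u_n$: each $\|u_i\|_\infty=1$, and $u=\sum_ic_iu_i$ implies
$|c_i|\le\|u\|_\infty$. Put $\gamma(t)=(u_1(t),\dots,u_n(t))$. The Haar property gives
$\gamma(t)\ne0$, so we may define $\sigma=\gamma/\|\gamma\|_2$. A random hyperplane through the origin
separates two unit vectors with probability equal to their angle divided by $\pi$, and it meets the curve
$\sigma$ at no more than $n-1$ values of $t$. So $\sigma$ has length at most $\pi(n-1)$.

Split $[0,1]$ into $O(n^2)$ closed intervals on which $\sigma$ has length at most $1/(2n)$. In each
one, choose a node $t_e$ that maximizes $\|\gamma\|_2$. For $t$ in that interval,
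\[
|u(t)|\le\|\gamma(t_e)\|_2\,|\langle c,\sigma(t)\rangle|
\le|u(t_e)|+\frac{\|\gamma(t_e)\|_2\|c\|_2}{2n}\le|u(t_e)|+\frac12\|u\|_\infty .\qedhere
\]
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}

Let $\zeta$ have independent real standard Cauchy entries. For a real vector $y$, the variable
$\langle y,\zeta\rangle$ is $\|y\|_1$ times a standard Cauchy variable, whose absolute value has median
$1$. By a Chernoff bound, the median of $O(\log(m/\beta))$ independent copies of
$|\langle y,\zeta\rangle|$ lies between $0.9\|y\|_1$ and $1.1\|y\|_1$, except with probability
$\beta/(2m)$.

The real and imaginary parts of $C\zeta$ give such samples for the real and imaginary parts of all rows of
$C$. For each row, add the two medians and multiply by $10/9$. The claim follows from a union bound,
the inequalities $\|y\|_1\le\|\re y\|_1+\|\im y\|_1\le\sqrt2\|y\|_1$ for complex $y$, and
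$11\sqrt2/9<2$.\qed

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

View $\F^m$ as a real inner product space, and let $\Psi(s)=\ln\sum_e\cosh|s_e|$. Then
$\Psi(0)=\ln m$, $\Psi(s)\ge\|s\|_\infty-\ln2$ and $\|\nabla\Psi(s)\|_1\le1$. The Hessian of
$z\mapsto\cosh|z|$ on $\F$ is at most $\cosh|z|$ times the identity. Hence
\[
\Psi(s+g)\le\Psi(s)+\re\big(\nabla\Psi(s)^*g\big)+\tfrac12\|g\|_\infty^2 .
\]
Set $\eta=\delta/(4K^2)$, $T=\lceil8K^2\delta^{-2}\ln(2m)\rceil$ and $s_1=0$. In round $t$, let
$v_t=\nabla\Psi(s_t)$, and let $u_t$ minimize $\Phi(\cdot,v_t)$. This minimizer is minus the
coordinatewise phase of $C^*v_t+y$. Put $g_t=Cu_t+c$ and $s_{t+1}=s_t+\eta g_t$.

Let bars denote averages over the $T$ rounds. Since $\|g_t\|_\infty\le2K$, summing the inequality
above gives
\[
\|\bar g\|_\infty\le\frac1T\sum_t\re(v_t^*g_t)+\frac{\ln(2m)}{\eta T}+2\eta K^2
\le\frac1T\sum_t\re(v_t^*g_t)+\delta .
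\]
Adding $\re(y^*\bar u)$ to both sides yields
\[
\max_v\Phi(\bar u,v)\le\frac1T\sum_t\Phi(u_t,v_t)+\delta\le\min_u\Phi(u,\bar v)+\delta ,
\]
which is the claim.\qed

\begin{thebibliography}{99}
\small
\bibitem{AH12} M.~A. Abam and S.~Har-Peled. New constructions of SSPDs and their applications.
\emph{Comput. Geom.} 45, 2012.
\bibitem{CJJ20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford and K.~Tian.
Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{Che66} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{CMMP13} H.~H. Chin, A.~Madry, G.~L. Miller and R.~Peng. Runtime guarantees for regression
problems. \emph{ITCS}, 2013.
\bibitem{CKM11} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman and S.-H. Teng. Electrical
flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs.
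\emph{STOC}, 2011.
\bibitem{Cli72} A.~K. Cline. Rate of convergence of Lawson's algorithm. \emph{Math. Comp.} 26, 1972.
\bibitem{EV19} A.~Ene and A.~Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via
iteratively reweighted least squares. arXiv:1902.06391, 2019.
\bibitem{GHR24} G.~Goranci, M.~Henzinger, H.~R\"acke, S.~Sachdeva and A.~R. Sricharan. Electrical
flows for polylogarithmic competitive oblivious routing. \emph{ITCS}, 2024. arXiv:2303.02491.
\bibitem{Ind06} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream
computation. \emph{J. ACM} 53, 2006.
\bibitem{JLS22} A.~Jambulapati, Y.~P. Liu and A.~Sidford. Improved iteration complexities for
overconstrained $p$-norm regression. \emph{STOC}, 2022.
\bibitem{KS71} M.~I. Kadets and M.~G. Snobar. Some functionals over a compact Minkowski space.
\emph{Math. Notes} 10, 1971.
\bibitem{Kar68} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
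\bibitem{KLOS14} J.~A. Kelner, Y.~T. Lee, L.~Orecchia and A.~Sidford. An almost-linear-time algorithm
for approximate max flow in undirected graphs, and its multicommodity generalizations.
\emph{SODA}, 2014.
\bibitem{Ken14} R.~Kenyon. Conformal invariance of loops in the double-dimer model.
\emph{Comm. Math. Phys.} 326, 2014.
\bibitem{Lam15} T.~Lam. Dimers, webs, and positroids. \emph{J. London Math. Soc.} 92, 2015.
\bibitem{Law61} C.~L. Lawson. \emph{Contributions to the Theory of Linear Least Maximum
Approximation}. PhD thesis, UCLA, 1961.
\bibitem{LS19} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear
system solves. arXiv:1910.08033, 2019.
\bibitem{Lyo03} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98, 2003.
\bibitem{NT20} Y.~Nakatsukasa and L.~N. Trefethen. An algorithm for real and complex rational minimax
approximation. \emph{SIAM J. Sci. Comput.} 42, 2020.
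\bibitem{Pan01} V.~Y. Pan. \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}.
Birkh\"auser, 2001.
\bibitem{Pos06} A.~Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.
\bibitem{RS05} B.~Rhoades and M.~Skandera. Temperley--Lieb immanants. \emph{Ann. Comb.} 9, 2005.
\bibitem{SRS18} A.~Schild, S.~Rao and N.~Srivastava. Localization of electrical flows.
\emph{SODA}, 2018.
\bibitem{She13} J.~Sherman. Nearly maximum flows in nearly linear time. \emph{FOCS}, 2013.
\bibitem{She17} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow.
\emph{SODA}, 2017.
\bibitem{Single26} Single electrical routing is an optimal oblivious routing. Preprint,
arXiv:2612.36280, 2026.
\end{thebibliography}

\end{document}
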